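\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\allowdisplaybreaks[4]
\begin{document}

\begin{frontmatter}

\title{Sharp Sample Identifying Complexity of Encrypted Control Systems Under Arbitrary Adaptive Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sample identifying complexity is a lower bound on the error with which an adversary can identify a plant, and it determines the security parameter that an encrypted control system needs.
The existing formula covers least squares with a white Gaussian input.
This study determines the complexity, in the local minimax sense, for all estimators and all causal inputs of the same power.
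The lower bound is explicit and holds at every sample size.
Its leading constant is the value of a small convex program, and a static feedback attack that can be run on ciphertexts attains it.
The relative gap between the two bounds vanishes at a rate that does not depend on the plant, so no stability margin, norm bound, or controllability is needed.
We also determine the mean square error of least squares from $N$ samples up to a remainder of the optimal order $N^{-2}$, again uniformly over all stable plants.
Examples show that the original formula can exceed the true error and that white input can be worse for the adversary than feedback by an unbounded factor.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Encrypted control lets an untrusted server evaluate a control law on homomorphically encrypted signals~\citep{kogiso2015}.
One of its purposes is to keep the plant model secret.
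\citet{teranishi2023tac} quantified this secrecy by comparing the life span of the plant with the time needed to decipher enough samples for identification.
The comparison rests on a lower bound on the identification error, called a sample identifying complexity.

\citet{teranishi2022} proposed such a bound, in terms of traces of controllability Gramians, for an adversary who injects white Gaussian noise and applies least squares.
Their derivation omits the propagation of past noise and treats the regressors as independent of the noise.
A later version repairs the first step and retains the second~\citep{teranishi2023}.
Neither version covers an adversary who changes the estimator or chooses the input in response to the state.

The identification literature gives partial answers.
\citet{jedra2019} derived lower bounds for a fixed input policy.
\citet{wagenmaker2020} and \citet{wagenmaker2021} treated adaptive inputs, with bounds that match up to constant factors after a plant-dependent number of samples, and \citet{ito2026} optimized centered excitation for identifying the system matrix.
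For least squares without inputs, \citet{djehiche2021} proved a trace-type lower bound with a system-dependent loss, and \citet{zhou2026} matched the asymptotic error from above up to a constant factor.
Higher-order expansions are available for a fixed stable model~\citep{kiviet2012}, and uniform limit distributions are known under restrictions on the Jordan structure~\citep{holberg2023}.
Plant-dependent remainders are a real obstacle for a defender, because optimizing a feedback gain means searching a noncompact set of closed loops.

This study obtains exact leading constants with remainders that do not depend on the plant.
Theorem~\ref{thm:all} gives an explicit sample identifying complexity for every causal input and every estimator.
Theorem~\ref{thm:ls} gives the error of least squares at each individual plant up to $O(N^{-2})$.
Together they show that the first bound is sharp, uniformly over all stable plants (Corollary~\ref{cor:sharp}).

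Several of the tools are standard: the van Trees inequality~\citep{gill1995}, convex input design~\citep{jansson2005}, the description of linear policies by stationary covariances~\citep{cohen2018}, and block small-ball estimates~\citep{simchowitz2018}.
The uniformity comes from a further observation.
The transfer functions that govern the remainders have $H_\infty$ norms bounded in terms of the dimension alone, however close the poles are to the unit circle.

Section~\ref{sec:preliminaries} recalls the security notion, and Section~\ref{sec:attack} describes the adversaries.
Section~\ref{sec:sic} states and proves the results.
Section~\ref{sec:examples} compares them with the earlier formulas, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_{\ell^2}$ for the norm of a sequence.
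The semidefinite order is $\preceq$.
A matrix is stable if its spectral radius is less than one.
The state and input dimensions are $n,m\ge1$, and $d=n+m$.
The blocks of $M\in\R^{d\times d}$ are $M_{xx}$, $M_{xu}$, $M_{ux}$, and $M_{uu}$.
The symbol $C_d$ denotes a constant that depends only on $d$ and may change between occurrences.

We use one consequence of Gaussian hypercontractivity~\citep{janson1997}.
If $X$ is a polynomial of degree at most two in jointly Gaussian variables, then $(\EV|X|^p)^{1/p}\le c_p\EV|X|$ for $1\le p<\infty$, where $c_p$ depends only on $p$.

\subsection{Security of encrypted control systems}

Homomorphic encryption allows a linear control law to be evaluated on ciphertexts without the secret key.
As in the earlier studies, keys are renewed at every step and quantization is neglected.
The following notions are due to \citet{teranishi2023tac}.

\begin{defn}\label{def:security}
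A sample identifying complexity $\gamma(N)$ is a lower bound on the expected estimation error from $N$ samples.
For a security parameter $\lambda$ and a computer performing $\Upsilon$ operations per second, the sample deciphering time is $\tau(N,\lambda)=2^\lambda N/\Upsilon$.
Given an error level $\gamma_c$ and a life span $\tau_c$, the system is secure if $\gamma(N)<\gamma_c$ implies $\tau(N,\lambda)>\tau_c$.
\end{defn}

\section{Attack Model}
\label{sec:attack}

The plant is
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad x_0=w_0,
\label{eq:plant}
\end{equation}
where $A$ is stable and the $w_t$ are independent centered Gaussian vectors with covariance $\sigma_w^2I$.
Put $\Theta=[A\ B]$, $z_t=(x_t,u_t)\in\R^d$, $j=N-1$, and $R_\sigma=\sigma_u^2/\sigma_w^2$, where $\sigma_u^2>0$ is the input power per channel.
The controllability Gramians are
\[
\Psi_1=\sum_{l\ge0}A^lBB^\top(A^l)^\top,\qquad
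\Psi_2=\sum_{l\ge0}A^l(A^l)^\top.
\]

\begin{defn}\label{def:adversary}
An adversary against a set of plants acts as follows.
\begin{enumerate}
\item It chooses each $u_t$ as a possibly randomized function of $x_0,u_0,\dots,u_{t-1},x_t$, so that
$\EV\sum_{t<j}|u_t|^2\le jm\sigma_u^2$ for every plant in the set.
\item It obtains $z_0,\dots,z_j$ by deciphering.
\item It outputs an arbitrary estimate $\hat\Theta$ based on these data.
\end{enumerate}
\end{defn}

This adversary may even read the state in real time.
We also consider a much simpler attack.

\begin{defn}\label{def:linear}
Let $A+BF$ be stable and $V\succ0$.
The linear attack $(F,V)$ applies $u_t=Fx_t+a_t$, where the $a_t$ are centered Gaussian with covariance $\sigma_w^2V$, independent of each other and of the noise.
It outputs the least squares estimate
\[
\hat\Theta=\Big(\sum_{t<j}x_{t+1}z_t^\top\Big)\Big(\sum_{t<j}z_tz_t^\top\Big)^{-1}.
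\]
\end{defn}

The attack of \citet{teranishi2022} is the linear attack $(0,R_\sigma I)$.

\begin{rem}
A malicious server can compute a ciphertext of $Fx_t+a_t$ by homomorphic evaluation.
A linear attack therefore needs no deciphering until the experiment is over.
\end{rem}

\section{Sample Identifying Complexity}
\label{sec:sic}

We keep the error criterion of \citet{teranishi2022}.

\begin{defn}
When the data come from the plant $\Theta'$, the estimation error is $\epsilon=\|\hat\Theta-\Theta'\|_F^2/(nd)$.
\end{defn}

Dividing all signals by $\sigma_w$ changes neither the plant nor the error, so the proofs assume $\sigma_w=1$.
Both theorems rely on the following property of inverse Gramians.

\begin{lem}\label{lem:gain}
Let $\cA$ be stable, let $\Sigma$ be symmetric with $\Sigma-\cA\Sigma\cA^\top\succeq I$, and put $J=\Sigma^{-1}$.
Then
\begin{gather}
\|J(I-\zeta\cA)^{-1}\|_2\le2\quad\text{for }|\zeta|\le1,\label{eq:gain}\\
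\sum_{l\ge0}(\cA^l)^\top J^2\cA^l\preceq2J.\label{eq:obs}
\end{gather}
\end{lem}

\begin{pf}
Iterating the hypothesis gives $\Sigma\succeq\sum_l\cA^l(\cA^l)^\top\succeq I$.
For $|\zeta|=1$ and $T=(I-\zeta\cA)^{-1}$,
\[
TT^*\preceq T(\Sigma-\cA\Sigma\cA^\top)T^*=T\Sigma+\Sigma T^*-\Sigma.
\]
Hence $(JT-I)(JT-I)^*\preceq I-J\preceq I$.
This and the maximum principle give \eqref{eq:gain}.

Let $\tilde\cA=J^{1/2}\cA\Sigma^{1/2}$ and $X=\tilde\cA^\top\tilde\cA$.
The hypothesis reads $J\preceq I-\tilde\cA\tilde\cA^\top$, so $\tilde\cA^\top J\tilde\cA\preceq X-X^2\preceq I-X$.
By telescoping,
\[
\sum_{l\ge0}(\tilde\cA^l)^\top J\tilde\cA^l
\preceq J+\sum_{l\ge0}(\tilde\cA^l)^\top(I-X)\tilde\cA^l=J+I\preceq2I.
\]
Multiplying by $J^{1/2}$ on both sides gives \eqref{eq:obs}. \qed
\end{pf}

\subsection{Arbitrary adversaries}

Consider the convex program
\begin{equation}
\begin{aligned}
\varphi=\min_{M\succ0}\ &\tr(M^{-1})\\
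\text{s.t. }\ &M_{xx}=\Theta M\Theta^\top+I,\quad \tr M_{uu}\le mR_\sigma.
\end{aligned}
\label{eq:program}
\end{equation}
White input corresponds to the feasible point
\[
M_w=\diag(R_\sigma\Psi_1+\Psi_2,\ R_\sigma I).
\]
Since also $\tr(M^{-1})\ge\tr((M_{uu})^{-1})$, we have
\begin{equation}
m/R_\sigma\le\varphi\le n+m/R_\sigma.
\label{eq:range}
\end{equation}
The proof below shows that a minimizer $M$ exists.
Let $K=M^{-1}$, let $K_x$ consist of the first $n$ columns of $K$, and define
\begin{align*}
h&=\max_{|\zeta|=1}\|K_x(I-\zeta A)^{-1}\|_2,\\
\cN_r&=\{\Theta+EK\mid E\in\R^{n\times d},\ \|E\|_F\le r\}.
\end{align*}
An adversary that always outputs $\Theta$ makes no error at $\Theta$.
A bound for all estimators must therefore refer to a set of plants.
We use $\cN_r$, which lies within Frobenius distance $r\varphi$ of $\Theta$, and we allow the adversary to know this set.

\begin{thm}\label{thm:all}
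For every stable $A$ and every $B$ and $R_\sigma$,
\begin{equation}
h\le2+2\sqrt2\,n\le5n.
\label{eq:h}
\end{equation}
For all $N\ge2$ and $0<r<1/h$, every adversary against $\cN_r$ satisfies
\begin{equation}
\sup_{\Theta'\in\cN_r}\EV[\epsilon]\ge\gamma_r(N)\coloneqq
\frac{(1-hr)^2\,\varphi}{d\left(j+\dfrac{\pi^2nd^2}{r^2\varphi}\right)}.
\label{eq:all}
\end{equation}
\end{thm}

\begin{pf}
\emph{Step 1: optimality conditions.}
Let $P_0-A^\top P_0A=I$.
Multiplying the equality constraint by $P_0$ and taking traces gives
\[
\tr M_{xx}=2\tr(A^\top P_0BM_{ux})+\tr(B^\top P_0BM_{uu})+\tr P_0.
\]
Since $\|M_{ux}\|_F^2\le mR_\sigma\tr M_{xx}$, the feasible set is bounded.
The objective diverges near singular matrices, so the minimum is attained.

White input of smaller power is strictly feasible.
Thus there are multipliers $P=P^\top$ and $\mu\ge0$ with $\mu\tr M_{uu}=\mu mR_\sigma$ and $K^2=\diag(P,\mu I)-\Theta^\top P\Theta$.
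In other words, for $z=(x,u)$,
\begin{equation}
|Kz|^2=x^\top Px+\mu|u|^2-(\Theta z)^\top P(\Theta z).
\label{eq:storage}
\end{equation}
Taking $u=0$ shows $P-A^\top PA\succ0$, so $P\succ0$.
Moreover,
\begin{equation}
\varphi=\tr(K^2M)=\tr P+\mu mR_\sigma.
\label{eq:dual}
\end{equation}
Put $\Sigma=M_{xx}$, $J=\Sigma^{-1}$, and
\begin{equation}
F=M_{ux}J,\qquad V=M_{uu}-F\Sigma F^\top\succ0.
\label{eq:attack}
\end{equation}
With $A_F=A+BF$, the equality constraint becomes
\[
\Sigma-A_F\Sigma A_F^\top=I+BVB^\top.
\]
Hence $A_F$ is stable, Lemma~\ref{lem:gain} applies to $(A_F,\Sigma)$, and $M$ is the stationary covariance of $z_t$ under the linear attack $(F,V)$.
Note also that $K$ maps $(x,Fx)$ to $(Jx,0)$.

\emph{Step 2: proof of \eqref{eq:h}.}
Summing \eqref{eq:storage} over the points $(A_F^lx,FA_F^lx)$ gives
\[
\sum_{l\ge0}|JA_F^lx|^2=x^\top Px+\mu\sum_{l\ge0}|FA_F^lx|^2.
\]
The left side is at most $2x^\top Jx$ by \eqref{eq:obs}.
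Using also $\sum_lA_F^l(A_F^l)^\top\preceq\Sigma$, we get
\[
\mu\sum_l\|FA_F^l\Sigma^{1/2}\|_F^2\le2n,\qquad
\sum_l\|J^{1/2}A_F^l\|_F^2\le n.
\]
Write $FA_F^{l+l'}=(FA_F^l\Sigma^{1/2})(J^{1/2}A_F^{l'})$ and apply the Cauchy--Schwarz inequality, once with $l'=l$ and once with $l'=l+1$.
This even--odd splitting is the classical way to bound an impulse response by Hankel singular values~\citep{boyd1987}.
It yields
\begin{equation}
\sqrt\mu\sum_{l\ge0}\|FA_F^l\|_2\le2\sqrt2\,n.
\label{eq:l1}
\end{equation}

For a square-summable sequence $\delta$, define from zero initial states
\begin{align*}
x^\delta_{t+1}&=Ax^\delta_t+\delta_t,& x^c_{t+1}&=A_Fx^c_t+\delta_t,\\
x^u_{t+1}&=Ax^u_t+Bu^c_t,& u^c_t&=Fx^c_t.
\end{align*}
Then $(x^\delta,0)=(x^c,u^c)-(x^u,u^c)$.
By \eqref{eq:gain},
\[
\|K(x^c,u^c)\|_{\ell^2}=\|Jx^c\|_{\ell^2}\le2\|\delta\|_{\ell^2}.
\]
Summing \eqref{eq:storage} along $(x^u,u^c)$ and using \eqref{eq:l1} gives
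\[
\|K(x^u,u^c)\|_{\ell^2}\le\sqrt\mu\|u^c\|_{\ell^2}\le2\sqrt2\,n\|\delta\|_{\ell^2}.
\]
Since $h$ is the $\ell^2$ gain from $\delta$ to $K_xx^\delta$, \eqref{eq:h} follows.

\emph{Step 3: a bound on the information.}
Run the adversary on $\Theta'=\Theta+EK\in\cN_r$.
Let $x^0$ be the response of the nominal plant \eqref{eq:plant} to the same realized sequences $u$ and $w$, and put $z^0_t=(x^0_t,u_t)$.
The noise $w_{t+1}$ is independent of $z_t^0$, so
\[
\EV[(x^0_{t+1})^\top Px^0_{t+1}]=\EV[(\Theta z^0_t)^\top P\Theta z^0_t]+\tr P.
\]
Also $\EV[(x_0^0)^\top Px_0^0]=\tr P$.
Thus \eqref{eq:storage} and \eqref{eq:dual} give
\[
\EV\sum_{t<j}|Kz^0_t|^2\le j\tr P+\mu\EV\sum_{t<j}|u_t|^2\le j\varphi.
\]
The difference $x-x^0$ equals $x^\delta$ with $\delta_t=EKz_t$.
On the interval $0\le t<j$ we therefore have, for every realization,
$\|Kz\|_{\ell^2}\le\|Kz^0\|_{\ell^2}+hr\|Kz\|_{\ell^2}$.
Consequently,
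\begin{equation}
\EV\sum_{t<j}|Kz_t|^2\le\frac{j\varphi}{(1-hr)^2}.
\label{eq:info}
\end{equation}

\emph{Step 4: the van Trees argument.}
Draw the entries of $E$ independently from the density $c^{-1}\cos^2(\pi x/(2c))$ on $[-c,c]$, where $c=r/\sqrt{nd}$.
Each has Fisher information $\pi^2/c^2$.
Let $p(E)$ be their joint density.
The adversary's rules do not depend on $E$, so the gradient in $E$ of the joint log density of $E$ and the data is
\[
\mathcal S=\sum_{t<j}w_{t+1}(Kz_t)^\top+\nabla\log p(E).
\]
Given $E$, the sum is a centered martingale.
By \eqref{eq:info},
\[
\EV\|\mathcal S\|_F^2\le\frac{nj\varphi}{(1-hr)^2}+\frac{\pi^2n^2d^2}{r^2}.
\]
We may assume that the average risk is finite.
Because $p$ vanishes on the boundary of its support, integration by parts in $E$ at fixed data gives
\[
\EV\tr\big((\hat\Theta-\Theta')^\top\mathcal S\big)
=\sum_{i,k}\frac{\partial\Theta'_{ik}}{\partial E_{ik}}=n\tr K=n\varphi.
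\]
Hence $\EV\|\hat\Theta-\Theta'\|_F^2\ge n^2\varphi^2/\EV\|\mathcal S\|_F^2$.
Dividing by $nd$ proves \eqref{eq:all} for the average over $p$, and so for the supremum. \qed
\end{pf}

\begin{rem}
The lower bound extends to unstable $A$.
Let $\Pi$ have orthonormal rows, with kernel equal to the invariant subspace of the eigenvalues of modulus at least one.
Then $\Pi x_t$ obeys the stable plant $(\Pi A\Pi^\top,\Pi B)$ with isotropic noise.
Take $\varphi$, $h$, and $M$ from that plant and set $K=\diag(\Pi,I)^\top M^{-1}\diag(\Pi,I)$.
Step~3 applies to $\Pi x_t$ and Step~4 is unchanged, so \eqref{eq:all} holds.
We do not claim sharpness in this case.
\end{rem}

\subsection{Least squares adversaries}

For a linear attack, the error can be determined at each individual plant.

\begin{thm}\label{thm:ls}
Consider any linear attack, and let $\sigma_w^2M$ be the stationary covariance of $z_t$.
If $j\ge d(2d+9)$, then
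\begin{equation}
\left|\EV[\epsilon]-\frac{\tr(M^{-1})}{dj}\right|\le C_d\,\frac{n+\tr(M^{-1})}{j^2}.
\label{eq:ls}
\end{equation}
Only $A+BF$ needs to be stable.
\end{thm}

The proof reduces the attack to an autoregression in $\R^d$,
\begin{equation}
\xi_{t+1}=\cA\xi_t+e_{t+1},\qquad \xi_0=e_0,
\label{eq:var}
\end{equation}
with $\cA$ stable and $e_t$ independent standard Gaussian vectors.
For this process define
\begin{gather*}
\Gamma_t=\sum_{l<t}\cA^l(\cA^l)^\top,\quad \Sigma=\Gamma_\infty,\quad J=\Sigma^{-1},\quad \Omega=j\Gamma_j,\\
G=\sum_{t<j}\xi_t\xi_t^\top,\quad S=\sum_{t<j}e_{t+1}\xi_t^\top,\quad H=\Omega^{1/2}G^{-1}\Omega^{1/2}.
\end{gather*}
Near the stability boundary, $G$ does not concentrate around its mean.
The next lemma is the weaker fact that remains true.

\begin{lem}\label{lem:small}
For $t\ge k\ge d$,
\begin{equation}
\Gamma_t\preceq C_d(t/k)^{2d}\,\Gamma_k.
\label{eq:growth}
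\end{equation}
If $j\ge d(2d+9)$, then $G$ is almost surely invertible and $\EV\|H\|_2^3\le C_d$.
\end{lem}

\begin{pf}
Let $q=\lfloor k/d\rfloor$.
Divided differences of $\zeta^s$ at $l+1$ points of the unit disk have modulus at most $\binom sl$.
Newton interpolation at the eigenvalues of $\cA^q$ and the Cayley--Hamilton theorem thus give $\cA^{sq}=\sum_{l<d}c_{s,l}\cA^{lq}$ with $|c_{s,l}|\le C_d(1+s)^{d-1}$.
For any vector $a$,
\[
|a^\top\cA^{sq+i}|^2\le C_d(1+s)^{2d-2}\sum_{l<d}|a^\top\cA^{lq+i}|^2.
\]
Summing over $0\le i<q$ and $0\le s\le t/q$ proves \eqref{eq:growth}.

Now put $\kappa=2d+8$ and $k=\lfloor j/(\kappa+1)\rfloor\ge d$, and let $a^\top\Gamma_ka=1$.
Given $e_0,\dots,e_{t-k}$, the variable $a^\top\xi_t$ is Gaussian with unit variance.
Successive conditioning gives, for $0\le i<k$ and $\theta>0$,
\[
\EV\exp\Big(-\theta\sum_{l=1}^\kappa(a^\top\xi_{i+lk})^2\Big)\le(2\theta)^{-\kappa/2}.
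\]
By Jensen's inequality over $i$, the same bound holds for $\EV\exp(-\theta a^\top Ga/k)$.

Let $\bar G=\Gamma_k^{-1/2}G\Gamma_k^{-1/2}/k$ and $0<\delta<1$.
The choice $\theta=1/\delta$ gives $\Pr(c^\top\bar Gc\le4\delta)\le C_d\delta^{d+4}$ for each unit vector $c$.
By \eqref{eq:growth}, $\EV\tr\bar G\le C_d$, so hypercontractivity gives $\Pr(\tr\bar G>1/\delta)\le C_d\delta^4$.
Take a $\delta$-net of the unit sphere with at most $(3/\delta)^d$ points.
If $\lambda_{\min}(\bar G)\le\delta$ and $\tr\bar G\le1/\delta$, some point $c$ of the net has $c^\top\bar Gc\le4\delta$.
Hence $\Pr(\lambda_{\min}(\bar G)\le\delta)\le C_d\delta^4$.
Finally, \eqref{eq:growth} gives $\|H\|_2\le C_d/\lambda_{\min}(\bar G)$. \qed
\end{pf}

The second lemma says that regression on the state preserves boundedness of a spectral density.

\begin{lem}\label{lem:projection}
Let $q_0,q_1,\dots$ be an absolutely summable sequence of row vectors with $|\sum_lq_l\zeta^l|\le1$ for $|\zeta|=1$, and put $\omega=\sum_l\cA^lq_l^\top$.
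Then
\[
\beta\coloneqq\max_{|\zeta|=1}|\omega^\top J(I-\zeta\cA)^{-1}|\le4d.
\]
\end{lem}

\begin{pf}
Extend $e_t$ to negative times and define the stationary processes
\[
\bar\xi_t=\sum_l\cA^le_{t-l},\quad \eta_t=\sum_lq_le_{t-l},\quad \eta'_t=\omega^\top J\bar\xi_t.
\]
Their spectral bounds give $\Var(\sum_tc_t\eta_t)\le\sum_tc_t^2$ and $\Var(\sum_tc_t\eta'_t)\le\beta^2\sum_tc_t^2$.
By duality, any $X$ with $\EV X^2=1$ satisfies $\sum_t(\EV X\eta_t)^2\le1$ and $\sum_t(\EV X\eta'_t)^2\le\beta^2$.
Apply this to the $d$ coordinates of $J^{1/2}\bar\xi_0$, using $\eta_{-l}$ and $\eta'_l$ for $l\ge0$:
\[
\sum_{l}|J^{1/2}\cA^l\omega|^2\le d,\qquad
\sum_{l}|\omega^\top J\cA^l\Sigma^{1/2}|^2\le d\beta^2.
\]
The autocovariance of $\eta'$ at lag $l\ge0$ is $\omega^\top J\cA^l\omega$.
The even--odd splitting bounds the sum of its absolute values over $l\ge0$ by $2d\beta$.
The spectral density is at most twice this sum, so $\beta^2\le4d\beta$. \qed
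\end{pf}

We now prove Theorem~\ref{thm:ls}.

\begin{pf}
\emph{Step 1: reduction.}
Put
\[
L=\begin{bmatrix}I&0\\F&V^{1/2}\end{bmatrix},\qquad
\cA=\begin{bmatrix}A+BF&BV^{1/2}\\0&0\end{bmatrix}.
\]
Then $\xi_t=L^{-1}z_t$ satisfies \eqref{eq:var} with $e_t=(w_t,V^{-1/2}a_t)$.
We have $M=L\Sigma L^\top$ and $\hat\Theta-\Theta=[I\ 0]SG^{-1}L^{-1}$.
Since $\Sigma=\diag(M_{xx},I)$,
\begin{equation}
\begin{aligned}
\|L^{-1}\|_F^2&=n+\tr(F^\top V^{-1}F)+\tr(V^{-1})\\
&\le n+\tr(M^{-1}).
\end{aligned}
\label{eq:L}
\end{equation}
Summing over the entries of $\hat\Theta-\Theta$, it suffices to prove
\begin{equation}
\left|\EV(b^\top SG^{-1}v)^2-v^\top Jv/j\right|\le C_d/j^2
\label{eq:entry}
\end{equation}
for all unit vectors $b,v\in\R^d$.

\emph{Step 2: discounted filters.}
Let $\rho=1-1/j$, so that $\rho^{-j}\le4$.
A filter is a sequence $g=(g_l)_{l\ge0}$ of row vectors, with transfer function $\hat g(\zeta)=\sum_lg_l\zeta^l$ and output $(g*e)_t=\sum_{l\le t}g_le_{t-l}$.
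Define
\begin{gather*}
\langle g,g'\rangle=\sum_l\rho^{2l}g_l(g'_l)^\top,\qquad \|g\|_\rho^2=\langle g,g\rangle,\\
\|g\|_\infty=\max_{|\zeta|=\rho}|\hat g(\zeta)|,\qquad
[g,g']=\sum_{t<j}(g*e)_t(g'*e)_t.
\end{gather*}
Suppose that $g$ and $g'$ have stable realizations of order at most $2d$.
The Hankel matrix $(\rho^{l+l'+1}g_{l+l'+1})_{l,l'\ge0}$ has rank at most $2d$ and operator norm at most $\|g\|_\infty$.
Its squared Frobenius norm therefore satisfies
\begin{equation}
\sum_ll\rho^{2l}|g_l|^2\le2d\|g\|_\infty^2.
\label{eq:hankel}
\end{equation}
We have $\EV[g,g']=\sum_l(j-l)_+\,g_l(g'_l)^\top$.
Also $|(j-l)_+-j\rho^{2l}|\le16l\rho^{2l}$: this is clear for $l>j$, and for $l\le j$ it follows from $0\le j(1-\rho^{2l})\le2l$.
Thus \eqref{eq:hankel} gives
\begin{equation}
\big|\EV[g,g']-j\langle g,g'\rangle\big|\le32d\|g\|_\infty\|g'\|_\infty.
\label{eq:mean}
\end{equation}
Let $T_g$ be the block Toeplitz matrix mapping $(e_t)_{t<j}$ to the first $j$ outputs.
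Then $\|T_g\|_F^2\le16j\|g\|_\rho^2$.
Rescaling time $t$ by $\rho^t$ shows $\|T_{g'}\|_2\le4\|g'\|_\infty$.
Hence
\begin{equation}
\Var[g,g']\le2\|T_g^\top T_{g'}\|_F^2\le512j\|g\|_\rho^2\|g'\|_\infty^2.
\label{eq:variance}
\end{equation}

Write $g^a_l=a^\top\cA^l$, whose output is $a^\top\xi_t$.
Put
\[
\Sigma_\rho=\sum_l\rho^{2l}\cA^l(\cA^l)^\top,\qquad y=\Sigma_\rho^{-1}v.
\]
Then $|y|\le1$ and $\langle g^a,g^y\rangle=a^\top v$.
Lemma~\ref{lem:gain} applied to $\rho\cA$ gives $\|g^y\|_\infty\le2$.
This bound and \eqref{eq:hankel} hold for every discount factor in $(0,1]$, so
\[
0\le-\frac{\partial(v^\top\Sigma_\rho^{-1}v)}{\partial\log\rho}
=2\sum_ll\rho^{2l}|g^y_l|^2\le16d.
\]
Integrating from $1-1/j$ to $1$ yields
\begin{equation}
|y^\top v-v^\top Jv|\le32d/j.
\label{eq:discount}
\end{equation}

\emph{Step 3: two cancellations.}
Define the derivative
\[
\partial=\sum_{t<j}(y^\top\xi_t)\,b^\top\nabla_{e_{t+1}},
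\]
and put $\dot\xi_t=\partial\xi_t$ and $\dot G=\partial G$.
Then $\dot\xi_{t+1}=\cA\dot\xi_t+by^\top\xi_t$ and $\dot\xi_0=0$.
So $a^\top\dot\xi_t$ is the output of a filter $\dot g^a$ of order at most $2d$, with transfer function $\zeta(\hat g^a(\zeta)b)\hat g^y(\zeta)$.
Each norm of $\dot g^a$ is at most twice that of $g^a$.
In particular, $\|\dot g^y\|_\infty\le4$.

Using $\Sigma_\rho y=v$, we compute
\[
\langle\dot g^a,g^y\rangle=\sum_l\rho^{2l+2}(a^\top\cA^lb)(y^\top\cA^{l+1}v)=\langle g^a,f\rangle,
\]
where $f_l=\rho^2(g^y_{l+1}v)b^\top$.
The transfer function of $f$ is $\rho^2\zeta^{-1}(\hat g^y(\zeta)-y^\top)vb^\top$, so $\|f\|_\infty\le3$.
Let $q=f+\dot g^y$ and $y'=\Sigma_\rho^{-1}\sum_l\rho^{2l}\cA^lq_l^\top$.
Lemma~\ref{lem:projection} applied to $\rho\cA$ gives $\|g^{y'}\|_\infty\le28d$.
By construction, for every $a$,
\begin{equation}
\langle\dot g^a,g^y\rangle+\langle g^a,\dot g^y\rangle=\langle g^a,g^{y'}\rangle.
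\label{eq:cancel}
\end{equation}

We claim that all entries of the following arrays have second moments at most $C_d$:
\begin{gather*}
\alpha=\Omega^{-1/2}(Gy-jv),\qquad \alpha'=\Omega^{-1/2}(\dot Gy-Gy'),\\
s=b^\top S\Omega^{-1/2},\qquad s'=\sum_{t<j}(b^\top e_{t+1})\dot\xi_t^\top\Omega^{-1/2},\\
U=\Omega^{-1/2}\dot G\Omega^{-1/2}.
\end{gather*}
Let $a$ be a column of $\Omega^{-1/2}$, so that $ja^\top\Gamma_ja=1$.
Splitting the lags into blocks of length $j$ and using \eqref{eq:growth}, both $\|g^a\|_\infty$ and $\sqrt j\|g^a\|_\rho$ are at most
\[
\sum_{i\ge1}\exp(1-i)\,(ja^\top\Gamma_{ij}a)^{1/2}\le C_d.
\]
The same then holds for $\dot g^a$.
The entries of $\alpha$ and $\alpha'$ are
\[
[g^a,g^y]-j\langle g^a,g^y\rangle
\quad\text{and}\quad
[\dot g^a,g^y]+[g^a,\dot g^y]-[g^a,g^{y'}].
\]
For these, the claim follows from \eqref{eq:mean}, \eqref{eq:variance}, and \eqref{eq:cancel}.
The entries of $s$ and $s'$ are centered martingales with variances $\EV[g^a,g^a]\le C_d$ and $\EV[\dot g^a,\dot g^a]\le C_d$.
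These two bounds, the Cauchy--Schwarz inequality, and hypercontractivity cover $U$.

All five arrays have degree at most two in the noise, so each of their moments of a fixed order is bounded by $C_d$.
By Lemma~\ref{lem:small} and H\"older's inequality, a product of at most four of them and at most two factors $H$ has expected norm at most $C_d$.

\emph{Step 4: integration by parts.}
Let $X=b^\top SG^{-1}v$ and $Y=b^\top Sy$.
The identity
\begin{equation}
G^{-1}v=(y-\Omega^{-1/2}H\alpha)/j
\label{eq:inverse}
\end{equation}
gives $X-Y/j=-sH\alpha/j$.
Also $\EV Y^2=\EV[g^y,g^y]$.
Step~3 and \eqref{eq:mean} imply
\begin{equation}
\EV(X-Y/j)^2\le C_d/j^2,\qquad|\EV Y^2-jy^\top v|\le C_d.
\label{eq:squares}
\end{equation}
Because $y^\top\xi_t$ does not depend on $e_{t+1}$, Gaussian integration by parts gives $\EV[XY]=\EV[\partial X]$.
To justify this, replace $G$ by $G+\delta\Omega$ and let $\delta\downarrow0$.
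The integrands are dominated by $(1+\|H\|_2)^2$ times a polynomial in the noise.

Now $\partial(b^\top S)=y^\top G+s'\Omega^{1/2}$.
With \eqref{eq:inverse}, this gives
\begin{align*}
j(\partial X-y^\top v)
&=j(s'\Omega^{1/2}-b^\top SG^{-1}\dot G)G^{-1}v\\
&=s'\Omega^{1/2}y-b^\top Sy'\\
&\quad-sH\alpha'-(s'-sHU)H\alpha.
\end{align*}
The first two terms have mean zero, and Step~3 bounds the others.
Therefore $|\EV[XY]-y^\top v|\le C_d/j$.
Insert this and \eqref{eq:squares} into
\[
X^2=(X-Y/j)^2+2XY/j-Y^2/j^2
\]
to obtain $|\EV X^2-y^\top v/j|\le C_d/j^2$.
By \eqref{eq:discount}, this proves \eqref{eq:entry}. \qed
\end{pf}

For the original attack, the theorem takes the following form.

\begin{cor}\label{cor:white}
Under the linear attack $(0,R_\sigma I)$, let
\begin{equation}
\gamma_w(N)=\frac{\tr\big((R_\sigma\Psi_1+\Psi_2)^{-1}\big)+m/R_\sigma}{(n+m)\,j}.
\label{eq:white}
\end{equation}
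For every stable $A$, every $B$, and $j\ge d(2d+9)$,
\[
|\EV[\epsilon]-\gamma_w(N)|\le C_d(1+1/R_\sigma)/j^2.
\]
\end{cor}

\begin{pf}
The stationary covariance is $\sigma_w^2M_w$, and $\tr(M_w^{-1})\le n+m/R_\sigma$. \qed
\end{pf}

\begin{rem}
The order $j^{-2}$ cannot be improved.
Take $n=m=1$, $A=B=0$, and $\sigma_w=1$.
Let $w^\perp$ be the component of $(w_1,\dots,w_j)$ orthogonal to $(w_0,\dots,w_{j-1})$.
Averaging over the input gives
\[
\EV\hat B^2=\frac{\EV|w^\perp|^2}{(j-1)(j-3)R_\sigma}.
\]
By spherical symmetry, $\EV|w^\perp|^2=j-\frac{j-1}{j+2}-\frac1j\ge j-1$.
So $\EV\hat B^2$ exceeds $1/(jR_\sigma)$ by at least $3/(j^2R_\sigma)$.
By \eqref{eq:entry}, $|\EV\hat A^2-1/j|\le C_d/j^2$, which cannot cancel this excess when $R_\sigma$ is small.
\end{rem}

\subsection{Sharpness and closed-loop design}

The two theorems together identify the best possible attack.

\begin{cor}\label{cor:sharp}
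Let $r=j^{-1/3}$, and let $\gamma^\star(N)$ be the infimum of $\sup_{\cN_r}\EV[\epsilon]$ over all adversaries against $\cN_r$.
There are constants $C$ and $j_0$, depending only on $(n,m,R_\sigma)$, such that
\[
\left|\frac{\gamma^\star(N)}{\varphi/(dj)}-1\right|\le Cj^{-1/3}
\]
for every stable $A$, every $B$, and all $j\ge j_0$.
The upper bound is achieved by the linear attack \eqref{eq:attack}, stopped slightly early.
\end{cor}

\begin{pf}
The lower bound follows from Theorem~\ref{thm:all} and \eqref{eq:range}.

For the upper bound, apply \eqref{eq:attack} to $\Theta+EK$, and let $L$, $\cA$, and $J=L^\top KL$ be the nominal matrices from the proof of Theorem~\ref{thm:ls}.
The autoregression now has the matrix $\cA'=\cA+\tilde EJ$, where $\tilde E=[I\ 0]^\top E(L^{-1})^\top$.
By \eqref{eq:gain} and \eqref{eq:L}, for $|\zeta|\le1$,
\[
\|\tilde EJ(I-\zeta\cA)^{-1}\|_2\le\eta\coloneqq2r\sqrt{n+\varphi},
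\]
and $\eta\le1/2$ if $j_0$ is large enough.
The factorization
\[
(I-\zeta\cA')^{-1}=(I-\zeta\cA)^{-1}\big(I-\zeta\tilde EJ(I-\zeta\cA)^{-1}\big)^{-1}
\]
shows that $\cA'$ is stable.
By Parseval's identity, the new stationary covariance satisfies
\[
(1+\eta)^{-2}M\preceq M'\preceq(1-\eta)^{-2}M.
\]
Run the attack for $j'=\lfloor(1-\eta)^2j\rfloor$ steps, estimate from those steps, and apply zero input afterwards.
Since $\EV z_tz_t^\top\preceq M'$ during the attack, the energy constraint holds throughout $\cN_r$.
Theorem~\ref{thm:ls} bounds the error by $(1+\eta)^2\varphi/(dj')+C_d(n+\varphi)/(j')^2$.
The claim now follows from \eqref{eq:range}. \qed
\end{pf}

Thus real-time deciphering, nonlinear or dynamic inputs, and other estimators gain nothing to first order over a static feedback evaluated on ciphertexts.
White input, on the other hand, is optimal only in special cases.
Let $P_w$ solve $P_w-A^\top P_wA=(R_\sigma\Psi_1+\Psi_2)^{-2}$.
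The optimality conditions in the proof of Theorem~\ref{thm:all} are necessary and sufficient.
They show that $M_w$ solves \eqref{eq:program} exactly when $A^\top P_wB=0$ and $B^\top P_wB$ is a multiple of $I$.
For a scalar plant this means $AB=0$.

Theorem~\ref{thm:all} also gives an explicit design rule.
With the complexity $\gamma_r$, Definition~\ref{def:security} is satisfied whenever
\[
2^\lambda\left(\frac{(1-hr)^2\varphi}{d\gamma_c}-\frac{\pi^2nd^2}{r^2\varphi}\right)\ge\Upsilon\tau_c.
\]

Finally, suppose that the defender closes the loop with a stabilizing gain $F_0$ and the adversary falsifies an additive reference in order to identify $(A+BF_0,B)$.
All results apply with $A+BF_0$ in place of $A$, and the remainder bounds do not depend on $F_0$.
The criterion to maximize is therefore $\varphi$, or \eqref{eq:white} if only the white attack is of concern.
A gain that maximizes it is optimal among all stabilizing gains up to a factor $1+O(j^{-1/3})$ or $1+O(j^{-1})$, respectively.

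\section{Numerical Examples}
\label{sec:examples}

The values in this section come from closed formulas and involve no simulation.
As $j\to\infty$, the products $j\gamma(N)$ for the formulas of \citet{teranishi2022} and \citet{teranishi2023} tend, respectively, to
\[
c_1=\frac{d}{(m+\tr\Psi_1)R_\sigma+n},\qquad c_2=\frac{d}{\tr M_w}.
\]
The inequality between arithmetic and harmonic means gives $c_2\le j\gamma_w(N)$, with equality only if $M_w$ is a multiple of $I$.

Take $n=m=1$, $0<A<1$, and $B=R_\sigma^{-1/2}$.
A feasible point of \eqref{eq:program} with full input power and state--input correlation $c\in[0,1)$ has
\begin{gather*}
\sqrt{M_{xx}}=\frac{Ac+\sqrt{A^2c^2+2(1-A^2)}}{1-A^2},\\
\tr(M^{-1})=\frac{1/M_{xx}+1/R_\sigma}{1-c^2}.
\end{gather*}
Table~\ref{tab:values} lists the resulting constants for $A=0.99$.
Its last row uses $c=0.3$ and $c=0.7$, respectively.

\begin{table}[ht]
\centering
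\caption{Leading constants for $A=0.99$.}
\label{tab:values}
\begin{tabular}{lcc}
\hline
 & $R_\sigma=10^2$ & $R_\sigma=10^4$\\
\hline
$c_1$ & $1.32\times10^{-2}$ & $1.99\times10^{-4}$\\
$c_2$ & $9.975\times10^{-3}$ & $1.98\times10^{-4}$\\
White attack, $j\gamma_w$ & $9.975\times10^{-3}$ & $5.025\times10^{-3}$\\
Best attack, $\varphi/d$ & $\le6.01\times10^{-3}$ & $\le2.93\times10^{-4}$\\
\hline
\end{tabular}
\end{table}

For $R_\sigma=10^2$ we have $c_1>j\gamma_w$.
By Corollary~\ref{cor:white}, the inequality stated by \citet{teranishi2022} therefore fails for all large $N$ at this plant.
The corrected constant $c_2$ is accurate for the white attack, but a feedback attack of the same power has an error about $40\%$ smaller.

For $R_\sigma=10^4$, both earlier constants are about $25$ times too small for the white attack.
Feedback divides the required number of samples by more than $17$, which amounts to about four bits of the security parameter.
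Both ratios are unbounded.
Indeed, if $R_\sigma=(1-A^2)^{-2}$ and $A\to1$, then $j\gamma_w\ge(1-A^2)/4$, whereas $c_1$, $c_2$, and $\varphi$ are $O((1-A^2)^2)$.

\section{Conclusion}
\label{sec:conclusion}

This study showed that the sample identifying complexity against all causal inputs and all estimators is $\varphi/((n+m)(N-1))$ to first order, and it gave an explicit lower bound at every sample size.
It also determined the error of least squares up to $O(N^{-2})$.
Both results are uniform over all stable plants.

The constant $C_d$ in Theorem~\ref{thm:ls} was not evaluated, so numerical certificates should be based on \eqref{eq:all}.
The rate $j^{-1/3}$ in Corollary~\ref{cor:sharp} is not claimed to be optimal, and the attack that achieves it uses the center of $\cN_r$.
Whether an adversary with no nominal model can attain $\varphi$ uniformly remains open, as do the cases of non-Gaussian noise and partial observation.

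\end{document}
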